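\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Top}{\mathrm{top}}

\title{Distributed $O(a)$-Coloring with Almost Constant\\ Expected Vertex-Averaged Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider vertex coloring in the LOCAL model, where the vertices know upper bounds $n$ on the size of the graph and $a$ on its arboricity. The vertex-averaged complexity of an algorithm is the mean, over the vertices, of the round in which a vertex halts. Barenboim and Tzur showed that $O(ka)$ colors can be obtained with vertex-averaged complexity $O(a\log^{(k)}n)$. Each additional logarithm in this trade-off costs a new palette of $\Theta(a)$ colors, so an optimal $O(a)$-coloring takes a fixed iterated logarithm of $n$.

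We show that this cost can be avoided. For every $k\ge1$ we give a randomized algorithm that always outputs a proper $O(ka)$-coloring and has expected vertex-averaged complexity $O(\log^{(k)}(a+\log^*n))$. For example, planar graphs are colored with $O(1)$ colors in $o(\log^*n)$ expected rounds per vertex, which no deterministic algorithm achieves even on rings. For every $k\ge2$ we also give a deterministic $O(a+k)$-coloring with vertex-averaged complexity $O(\log^{(k)}n+\log^*n+\log^3a)$. In particular, $O(a+\log^*n)$ colors are obtained deterministically in $O(\log^*n+\log^3a)$ rounds per vertex. Both results use a decomposition into eight acyclically oriented subgraphs of out-degree $O(a)$, in which no edge points to a vertex that is processed later.
\end{abstract}

\section{Introduction}

\subsection{Computational Model}

The network is a graph $G=(V,E)$ whose vertices are processors. They start together and communicate with their neighbors in synchronous rounds. Messages and local computation are unrestricted. Every vertex knows an upper bound $n\ge4$ on $|V|$ and has a distinct identifier of $O(\log n)$ bits. It also knows an integer upper bound $a\ge2$ on the \emph{arboricity} of $G$, the least number of forests that cover $E$. The maximum degree is not restricted.

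We use the strict notion of termination of \cite{BT}. A vertex halts after sending its output to its neighbors, and it relays no messages afterwards. An algorithm has \emph{vertex-averaged complexity} $T$ if, on every input, the halting rounds of the vertices sum to at most $T|V|$. For randomized algorithms we bound the expectation of this sum, as in \cite{BGKO}. Our randomized algorithms output a proper coloring in every execution.

\subsection{Motivation}

A graph of arboricity $a$ is $2a$-colorable, and the clique $K_{2a}$ shows that this is tight. Thus $O(a)$ is the right number of colors to ask for. In the worst case such a coloring requires $\Omega(\log n/\log a)$ rounds \cite{Linial,BE}. The slow vertices in the hard instances are rare, however, since repeated removal of low-degree vertices deletes half of the remaining graph in every round. One may therefore hope that a typical vertex finishes almost at once.

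The difficulty is that the coloring is computed in the opposite order. The many vertices that are removed first choose their colors last. If they choose early instead, a remaining vertex of high degree may find all colors taken by its neighbors. A fast algorithm must let almost all vertices commit early without exhausting the palette of the others.

\section{Related Work}

Barenboim and Elkin \cite{BE} introduced the removal procedure above and obtained an $O(a)$-coloring in $O(a\log n)$ rounds. Ghaffari and Kuhn \cite{GK} improved this to $O(\log^3a\log n)$ rounds, and Ghaffari and Lymouri \cite{GL} gave randomized algorithms with nearly logarithmic running time. These are worst-case bounds.

The vertex-averaged measure is due to Feuilloley \cite{Feu}, who proved that deterministic $O(1)$-coloring of rings requires $\Omega(\log^*n)$ rounds on average. The work closest to ours is that of Barenboim and Tzur \cite{BT}. Their \emph{segmentation} scheme cuts the removal process into $k$ segments of rapidly growing lengths and gives each segment a private palette. For $k$ up to roughly $\log^*n$, it yields $O(ka)$ colors with vertex-averaged complexity $O(a\log^{(k)}n)$, and $O(ka^2)$ colors with complexity $O(\log^{(k)}n)$. They also gave a randomized $O(a\log\log n)$-coloring with constant vertex-averaged complexity. Faster subroutines, such as those of \cite{GK}, improve the dependence of the running time on $a$, but the scheme still uses $k$ palettes.

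Balliu, Ghaffari, Kuhn and Olivetti \cite{BGKO} studied the averaged complexity of independent sets, matchings and orientations. Balliu, Brandt, Kuhn, Olivetti and Schmid \cite{BBKOS1,BBKOS2} classified locally checkable problems on trees of bounded degree. They showed that such trees can be $3$-colored in $O(\log^*n)$ deterministic or $O(1)$ randomized rounds on average. Those results assume both a tree and a degree bound.

\section{Goal}

It is not clear from \cite{BT} whether the iterated logarithms belong to the problem or to the segmentation scheme. If they belong to the problem, then every $O(a)$-coloring algorithm needs $\Omega(\log^{(k)}n)$ rounds on average for some constant $k$. Our goal is to decide this. We refute it for randomized algorithms. For deterministic algorithms we show that each additional logarithm can be bought with $O(1)$ colors instead of $\Theta(a)$.

\section{Overview of Our Results and Comparison with Previous Work}

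Our main result is Theorem~\ref{thm:rand}. For every $k\ge1$ it gives a randomized $O(ka)$-coloring with expected vertex-averaged complexity $O(\log^{(k)}(a+\log^*n))$. For constant $k$ the number of colors is optimal up to a constant factor. At the other end of the range, constant expected complexity is reached with $O(a\log^*(a+\log^*n))$ colors.

Our second result is Theorem~\ref{thm:det}. For every $k\ge2$ it gives a deterministic $O(a+k)$-coloring with vertex-averaged complexity $O(\log^{(k)}n+\log^*n+\log^3a)$. When $a=\Omega(\log^*n)$, this is an $O(a)$-coloring with complexity $O(\log^*n+\log^3a)$. For constant $a$ the deterministic trade-off coincides with that of \cite{BT}. All hidden constants are absolute. Table~\ref{tab} gives a comparison.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|l|l|}
\hline
 & \textbf{Our colors} & \textbf{Our averaged time} & \textbf{Colors in \cite{BT}} & \textbf{Time in \cite{BT}}\\
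\hline
Rand. & $O(ka)$ & $O(\log^{(k)}(a+\log^*n))$ & $O(ka)$ & $O(a\log^{(k)}n)$, det.\\
\hline
Rand. & $O(a\log^*(a+\log^*n))$ & $O(1)$ & $O(a\log\log n)$ & $O(1)$, w.h.p.\\
\hline
Det. & $O(a+k)$ & $O(\log^{(k)}n+\log^*n+\log^3a)$ & $O(ka)$ & $O(a\log^{(k)}n)$\\
\hline
Det. & $O(a+\log^*n)$ & $O(\log^*n+\log^3a)$ & $O(a\log^*n)$ & $O(a\log^*n)$\\
\hline
\end{tabular}
\caption{Colors and vertex-averaged complexity. Our randomized bounds hold in expectation.}\label{tab}
\end{table}

Both algorithms rest on Theorem~\ref{thm:dec}, which splits the graph into eight subgraphs and orients each of them acyclically with out-degree $O(a)$. Almost all vertices learn their outgoing edges quickly, and no edge points to a vertex that learns them later. To achieve this we assign weights that bound how many vertices may have to wait for a given vertex. We then run the removal procedure separately on sets of vertices of comparable weight.

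It remains to color an acyclic orientation whose directed paths may be long. With randomness, each vertex takes a random color that its parents do not use, and we show that this color can be determined quickly. The deterministic algorithm imitates this process in phases. A vertex at which the imitation fails loses two colors, rather than a palette, and resumes in the next phase. Section~\ref{sec:rand} can be read directly after Section~\ref{sec:basic}.

\section{Preliminaries}

Logarithms are binary unless a base is given. We put $\log^{(0)}x=x$ and $\log^{(j+1)}x=\max\{1,\log(\log^{(j)}x)\}$. The least $j$ with $\log^{(j)}x\le1$ is $\log^*x$. The set of neighbors of $v$ is $N(v)$. For a function $w$ on vertices, $w(S)=\sum_{v\in S}w(v)$. If an edge is oriented from $v$ to $u$, then $u$ is a \emph{parent} of $v$.

One round of \emph{Procedure Partition} \cite{BE} removes all vertices that have at most $4a$ remaining neighbors. Every nonempty subgraph has average degree below $2a$. Hence at most a $2^{-t}$ fraction of the vertices remains after $t$ rounds. We use two more known results, both deterministic.

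\begin{fact}[\cite{Linial}; {\cite[Section 4.1]{GK}}]\label{f:partial}
A graph of maximum degree at most $\Delta$ can be properly colored with $O(\Delta^2)$ colors in $O(\log^*n)$ rounds. Given such a coloring and lists $L_v$ with $|L_v|>\deg(v)$, a constant fraction of the vertices can be properly colored from their lists in $O(\log^2\Delta)$ rounds.
\end{fact}

\begin{fact}[{\cite[Lemma 2.3]{GK}}, building on \cite{Kuhn,KS}]\label{f:def}
Given nonnegative edge weights and an integer $C\ge1$, one can compute in $O(C+\log^*n)$ rounds a $C$-coloring in which the monochromatic edges carry at most a $2/C$ fraction of the total weight.
\end{fact}

\section{Basic Techniques}\label{sec:basic}

\subsection{Adding One Segment}

The first lemma is a black-box form of one step of the segmentation scheme of \cite{BT}. We use it only at the end, to reduce overheads.

\begin{lemma}\label{lem:seg}
Suppose that an algorithm $\mathcal A$ uses $p$ colors and has (expected) vertex-averaged complexity at most a known value $T\ge2$. Then there is a randomized algorithm with $p+8a$ colors and expected vertex-averaged complexity $O(\log^2T)$. If $\mathcal A$ is deterministic, there is also a deterministic algorithm with $p+8a$ colors and vertex-averaged complexity $O(\log^*n+\log^2a\log^2T)$.
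\end{lemma}

\begin{proof}
Run $t=\lceil\log T\rceil$ rounds of Procedure Partition, and let $H_j$ be the set removed in round $j$. We partially color $H_t,H_{t-1},\dots,H_1$, in this order, from a new palette of $8a$ colors. A vertex of $H_j$ has at most $4a$ neighbors in $H_j\cup\dots\cup H_t$.

In the randomized case, every uncolored vertex of $H_j$ draws a uniform color and keeps it unless a neighbor holds it or draws it. A trial succeeds with probability at least $1/2$, and we make $t$ trials. In the deterministic case we first compute $O(a^2)$-colorings of all sets $H_j$ in parallel. When $H_j$ is processed, we apply Fact~\ref{f:partial} to its uncolored vertices $O(t)$ times. The list of a vertex consists of the colors that no neighbor holds.

In both cases at most $2\cdot2^{-t}|V|\le2|V|/T$ vertices stay uncolored (in expectation). The colored vertices halt. The others run $\mathcal A$ on the subgraph they induce, which adds at most $2$ to the average.
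\end{proof}

\subsection{Weights}

Let $w_0(v)=1$ for all $v$. Given $w_\ell$, let $\Top_\ell(v)$ consist of the $\min\{a,\deg(v)\}$ neighbors of $v$ with the largest values of $w_\ell$, with ties broken by identifiers. Define
\[
w_{\ell+1}(v)=w_\ell(v)+w_\ell\bigl(N(v)\setminus\Top_\ell(v)\bigr),\qquad
\Gamma_\ell(S)=S\cup\bigcup_{v\in S}\bigl(N(v)\setminus\Top_\ell(v)\bigr).
\]
The weights $w_\ell$ are computed in $\ell$ rounds and are nondecreasing in $\ell$. The next lemma is a relative of the degree inequality of Chiba and Nishizeki \cite{CN}.

\begin{lemma}\label{lem:w}
For all $\ell$ and $S\subseteq V$, we have $w_\ell(V)\le(a+1)^\ell|V|$ and $w_\ell(\Gamma_\ell(S))\le w_{\ell+1}(S)$.
\end{lemma}

\begin{proof}
The second claim is immediate from the definitions. For the first, orient $G$ with out-degree at most $a$ by rooting its forests. The parents of $v$ weigh at most $w_\ell(\Top_\ell(v))$ in total. Hence $w_\ell(N(v)\setminus\Top_\ell(v))$ is at most the weight of the children of $v$. Every vertex is a child at most $a$ times, so $w_{\ell+1}(V)\le(a+1)w_\ell(V)$.
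\end{proof}

\subsection{Procedure Smooth}

Fix an integer $K$ with $2\le K\le\log^*n+1$. Procedure Smooth receives an integer $b\ge0$ and sets $B_1\supseteq B_2\supseteq\dots\supseteq B_K=\emptyset$. It forms $B_0^*=V$, $B_K^*=\emptyset$, and
\[
B_i^*=\Gamma_{b+i}\bigl(\Gamma_{b+i+1}(\cdots\Gamma_{b+K-1}(B_i)\cdots)\bigr)\qquad(1\le i<K).
\]
The \emph{label} of $v$ is the least $i$ with $v\notin B_i^*$. Once $B_i$ is known, $B_i^*$ is computed in $K$ rounds, during which only vertices of $B_i^*$ send messages.

\begin{lemma}\label{lem:smooth}
The sets $B_i^*$ are decreasing in $i$, and for $1\le i\le K$ the following hold.
\begin{enumerate}
\item A vertex with label $i$ is not in $B_i$.
\item The vertices with label greater than $i$ have total $w_b$-weight at most $w_{b+K}(B_i)$.
\item A vertex with label $i$ has at most $a$ neighbors with label at most $i-2$.
\end{enumerate}
\end{lemma}

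\begin{proof}
The operators $\Gamma_\ell$ are monotone and $B_{i+1}\subseteq B_i$. Therefore
\begin{equation}\label{eq:nest}
B_i^*\supseteq\Gamma_{b+i}(B_{i+1}^*)\supseteq B_{i+1}^*\qquad(1\le i<K).
\end{equation}
Part 1 follows from $B_i\subseteq B_i^*$. Repeated use of Lemma~\ref{lem:w} gives $w_b(B_i^*)\le w_{b+i}(B_i^*)\le w_{b+K}(B_i)$, which is part 2. If $v$ has label $i\ge3$, then $v\in B_{i-1}^*$. By \eqref{eq:nest}, all its neighbors outside $\Top_{b+i-2}(v)$ lie in $B_{i-2}^*$. This is part 3.
\end{proof}

\subsection{Procedure Ranked-Decomposition}

Let $M=(a+1)^{2K+1}$, and define
\[
t_1=\Bigl\lceil\max\bigl\{2^{10},\ 2\log(2M),\ 16(\log^{(K-1)}n)^2\bigr\}\Bigr\rceil,\qquad t_{i+1}=\bigl\lceil2^{\sqrt{t_i}}\bigr\rceil .
\]
The numbers $y_i=\sqrt{t_i}/4$ satisfy $y_1\ge\max\{8,\log^{(K-1)}n\}$ and $y_{i+1}\ge2^{y_i}$. Thus the sequence $t_i$ increases, and $y_K\ge n$. Consequently, for every constant $C$,
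\begin{equation}\label{eq:t}
2M\,2^{-t_i}\le2^{-t_i/2},\qquad 2^{-t_K/2}\,n<1,\qquad\sum_{i\ge1}t_{i+1}^C\,2^{-t_i/2}=O(1).
\end{equation}
The procedure has five steps.
\begin{enumerate}
\item Compute $w_0,\dots,w_{2K+1}$. Let $A_i=\{v: w_{2K+1}(v)>2^{t_i}w_{2K}(v)\}$.
\item Run Procedure Smooth on the sets $A_i$ with $b=K$. Call the label of $v$ its \emph{scale} $s(v)$. Let $x(v)=\lfloor(\log w_{2K}(v))/t_{s(v)}\rfloor$. A \emph{cell} is the set of all vertices with a given pair $(s,x)$.
\item Run Procedure Partition in each cell separately, ignoring edges between cells. Let $\tau(v)$ be the round in which $v$ is removed, and let $B_i=\{v:\tau(v)>2t_i\}$.
\item Run Procedure Smooth on the sets $B_i$ with $b=0$, starting the computation of $B_i^*$ as soon as $B_i$ is known. Call the label of $v$ its \emph{rank} $r(v)$.
\item When $v$ learns its rank, it sends its \emph{key} $(-r(v),-s(v),x(v),\tau(v),\mathrm{ID}(v))$ to its neighbors. The \emph{class} of $v$ is the triple of parities of $r(v)$, $s(v)$ and $x(v)$. An edge inside a class is oriented towards the lexicographically larger key.
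\end{enumerate}

\begin{lemma}\label{lem:tail}
We have $A_K=B_K=\emptyset$, so both calls to Procedure Smooth are valid. At most $2^{-t_i/2}|V|$ vertices have rank greater than $i$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:w}, $w_{2K}(A_i)\le2^{-t_i}w_{2K+1}(V)\le2^{-t_i}M|V|$. All weights are at least $1$, so $A_K=\emptyset$ by \eqref{eq:t}. By Lemma~\ref{lem:smooth}, the vertices of scale greater than $i$ have $w_K$-weight at most $2^{-t_i}M|V|$.

Let $Z$ be a cell of scale at most $i$. Then $|B_i\cap Z|\le2^{-2t_i}|Z|$, and $w_{2K}$ varies on $Z$ by a factor of at most $2^{t_i}$. Hence $w_K(B_i\cap Z)\le w_{2K}(B_i\cap Z)\le2^{-t_i}w_{2K}(Z)$. Summing over these cells and adding the vertices of larger scale gives
\[
w_K(B_i)\le2\cdot2^{-t_i}M|V|\le2^{-t_i/2}|V|.
\]
Thus $B_K=\emptyset$. Part 2 of Lemma~\ref{lem:smooth}, with $b=0$, completes the proof.
\end{proof}

\begin{lemma}\label{lem:out}
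Every vertex has at most $7a$ parents.
\end{lemma}

\begin{proof}
A parent $u$ of $v$ has the same three parities as $v$. There are four cases.
\begin{itemize}
\item The ranks differ. Then $r(u)\le r(v)-2$. There are at most $a$ such neighbors, by Lemma~\ref{lem:smooth}.
\item The ranks agree and the scales differ. Then $s(u)\le s(v)-2$. Again there are at most $a$ such neighbors.
\item The ranks and the scales agree, and $x(u)\ge x(v)+2$. Since $v\notin A_{s(v)}$, we get $w_{2K}(u)>2^{t_{s(v)}}w_{2K}(v)\ge w_{2K+1}(v)$. By the definition of $w_{2K+1}$, this forces $u\in\Top_{2K}(v)$. There are at most $a$ such neighbors.
\item The two vertices are in the same cell and $\tau(u)\ge\tau(v)$. There are at most $4a$ such neighbors.\qedhere
\end{itemize}
\end{proof}

We collect the properties of the procedure in a theorem.

\begin{theorem}\label{thm:dec}
For $2\le K\le\log^*n+1$, Procedure Ranked-Decomposition deterministically assigns each vertex a rank in $\{1,\dots,K\}$ and one of eight classes. It orients the edges inside the classes so that:
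\begin{enumerate}
\item the orientation is acyclic and has out-degree at most $d=7a$;
\item every parent $u$ of $v$ satisfies $r(u)\le r(v)$;
\item at most $2^{-t_i/2}|V|$ vertices have rank greater than $i$;
\item a vertex of rank $i$ knows its class and its parents by round $O(t_i)$, and the procedure does not need it afterwards.
\end{enumerate}
\end{theorem}

\begin{proof}
Parts 1--3 follow from the form of the keys and Lemmas~\ref{lem:tail} and~\ref{lem:out}. Steps 1 and 2 take $O(K)$ rounds, and $B_i^*$ is known $2t_i+O(K)$ rounds later. Since $K\le t_1$, all vertices of rank at most $i$ have sent their keys by round $O(t_i)$. By part 2, these include all parents of a vertex $v$ of rank $i$. At that time $v$ has been removed from its cell, because $v\notin B_i$. It also belongs to no set $B_j^*$ with $j\ge i$, so it has nothing more to send.
\end{proof}

From now on each class has its own palette, and edges between classes are ignored.

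\section{Deterministic Algorithms}

Throughout this section we fix the output of Theorem~\ref{thm:dec} and put
\[
m=16d,\qquad q=m+d+K,\qquad\Lambda=2^{1/(Kq)}.
\]
The palette of a class is $\{1,\dots,q\}\times\{0,1\}$. The colors $(c,0)$ and $(c,1)$ form \emph{stage} $c$.

\subsection{Rounding Products of Many Variables}

Small rounding steps guided by weighted defective colorings were used for pairwise costs in \cite{GK}, following \cite{KS}. See also \cite{Harris} for rounding in hypergraphs. We need a version for products of $h$ variables whose running time is polynomial in $h$.

A \emph{literal} is $x_v$ or $1-x_v$, where $x_v$ is a bit held by vertex $v$. A \emph{term} is a nonnegative multiple of a product of at most $h$ literals of distinct vertices.

\begin{lemma}\label{lem:round}
Let $F$ be a sum of terms, each known to a vertex within distance $D\ge1$ of all its variables. Let $X_v$ be independent bits with $\Pr[X_v=1]=1/\kappa(v)$, where $v$ knows $\kappa(v)\in\{1,\dots,m\}$. In $(mh)^{O(1)}D\log^*n$ rounds one can deterministically compute bits $x$ with $F(x)\le2\,\E F(X)$, such that $x_v=1$ whenever $\kappa(v)=1$.
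\end{lemma}

\begin{proof}
Substitute $x_v=1$ wherever $\kappa(v)=1$. Every remaining literal has expectation at least $1/m$.

Let $L=(8mh^2)^2$, and let $S_v$ be the sum of $L$ fair coins with values $0$ and $1$. No value of $S_v$ has probability above $L^{-1/2}$. Hence there is an integer $\theta_v$ with $|\Pr[S_v\ge\theta_v]-1/\kappa(v)|\le L^{-1/2}$. We shall set $x_v=1$ exactly when $S_v\ge\theta_v$. Replace the literals $x_v$ and $1-x_v$ by their respective upper bounds
\[
\min\{1,e^{(S_v-\theta_v)/h}\}\qquad\text{and}\qquad\min\{1,e^{(\theta_v-1-S_v)/h}\}.
\]
Since $\sum_{j\ge1}e^{-j/h}\le h$, the expectation of each replacement exceeds that of the literal under $X$ by at most $(h+1)L^{-1/2}\le1/(4mh)$. This is a factor of at most $1+1/(4h)$. The modified sum therefore has expectation at most $e^{1/4}\E F(X)$.

The \emph{value} of a modified term is its expectation given the coins fixed so far. We fix the coins in $L$ batches, one coin of every vertex per batch. Fixing one coin multiplies a value by at most $e^{1/h}$. Thus a batch multiplies it by at most $e$, however the coins are chosen.

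To process a batch, give each pair of vertices a weight equal to the total value of the terms containing both. The weights sum to at most $h^2/2$ times the total value. Apply Fact~\ref{f:def} to the graph of pairs of positive weight, with $C=8Lh^2$. The terms containing two vertices of equal color then carry at most a $1/(8L)$ fraction of the total value. Set these terms aside.

Now go through the $C$ colors. Each vertex of the current color fixes its coin so that the total value of the remaining terms containing it does not increase. No remaining term contains two such vertices, so their choices do not interfere. The batch thus multiplies the total value by at most $1+(e-1)/(8L)\le1+1/(4L)$.

After all batches, $F(x)\le e^{1/2}\E F(X)\le2\,\E F(X)$. We used $O(L(C+\log^*n))$ rounds on the graph of pairs, and each is simulated in $O(D)$ rounds.
\end{proof}

\subsection{Procedure Stage}

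Every uncolored vertex $v$ holds a \emph{counter} $\kappa(v)\in\{1,\dots,m\}$. In the random process that we imitate, a vertex offered a color that no parent holds takes it with probability $1/\kappa(v)$. Otherwise it decreases its counter.

In the rest of this section, a \emph{path} is a nonempty directed path of uncolored vertices. For a path $P$, let $|P|$ be its number of vertices, and let $\pi(P)=\prod_{u\in P}1/\kappa(u)$. The current state is \emph{$(\lambda,\beta)$-bounded} if every uncolored vertex $v$ satisfies
\[
\sum_{P\text{ starting at }v}\lambda^{-|P|}\,\pi(P)\le\beta .
\]
The next lemma offers the colors of one stage to a set $W$ while preserving this property.

\begin{lemma}\label{lem:stage}
Suppose that the state is $(\lambda,\beta)$-bounded, for known $\lambda\in[\frac18,\frac14]$ and $\beta\ge2$. Let $c$ be a stage, let $W$ be a set of uncolored vertices with weights $\omega\ge0$, and let $0<\varepsilon<1$. Put $R=\lceil Kq\log(72d^2\beta^5/\varepsilon)\rceil$. There is a deterministic procedure of $(mR)^{O(1)}\log^*n$ rounds that gives each $v\in W$ one of four outcomes:
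\begin{itemize}
\item \emph{colored:} $v$ takes a color of stage $c$ that no parent holds when the procedure ends;
\item \emph{blocked:} some parent of $v$ holds a color of stage $c$ when the procedure ends;
\item \emph{advanced:} the counter of $v$ decreases by one and stays positive;
\item \emph{failed.}
\end{itemize}
Nothing else changes. The failed vertices have weight at most $\varepsilon\,\omega(W)$, and the new state is $(\lambda\Lambda,\,4d\beta(8d)^R)$-bounded. Only vertices that initially lie on paths starting in $W$ take part.
\end{lemma}

\begin{proof}
\emph{Layers.} For an uncolored vertex $v$ let $g_0(v)=1$ and $g_{\ell+1}(v)=\sum_u2g_\ell(u)/\kappa(u)$, where $u$ ranges over the uncolored parents of $v$. For $\ell\ge1$, $g_\ell(v)$ is the sum of $2^\ell\pi(P)$ over the $\ell$-vertex paths that start at a parent of $v$. Hence $g_\ell(v)\le d\beta2^{-\ell}$. Let $g=g_0+\dots+g_{\ell_0}$, where $\ell_0=\lceil\log(d\beta)\rceil$. Since $g_{\ell_0+1}\le g_0$, we obtain
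\begin{equation}\label{eq:g}
1\le g(v)\le m\beta,\qquad\sum_u\frac{g(u)}{\kappa(u)}\le\frac{g(v)}2 .
\end{equation}
The \emph{layer} of $v$ is $\lfloor\log_mg(v)\rfloor$, and it is computed once, at the start. There are at most $2+\log\beta$ layers. By \eqref{eq:g}, an uncolored parent $u$ of $v$ has $g(u)\le m\,g(v)$, so it is at most one layer above $v$.

We process the layers in increasing order. The vertices of $W$ in layer $j$ compete for the color $(c,j\bmod2)$. Those with a parent that already holds this color are blocked. Let $Q$ be the set of the others.

\emph{A random experiment.} Draw independent bits $X_v$ for $v\in Q$, with $\Pr[X_v=1]=1/\kappa(v)$. Call $v$ \emph{free} if none of its parents in $Q$ wins, and say that $v$ \emph{wins} if it is free and $X_v=1$. This is well defined because the orientation is acyclic. Put
\[
f_v=\begin{cases}0&\text{if $v$ wins,}\\ \kappa(v)/(\kappa(v)-1)&\text{if $v$ is free and $X_v=0$,}\\ 1&\text{if $v$ is not free.}\end{cases}
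\]
The second case does not occur when $\kappa(v)=1$, so $f_v\le2$. If the bits are revealed with parents before children, then $f_v$ has conditional expectation at most $1$ given the earlier bits. Hence
\begin{equation}\label{eq:mart}
\E\prod_{v\in A}f_v\le1\qquad\text{for every }A\subseteq Q.
\end{equation}

\emph{Few bits are relevant.} For $A\subseteq Q$, let $A'$ consist of $A$ and its parents in $Q$. Let $\mathcal E(A)$ be the smallest superset of $A'$ that contains all parents in $Q$ of each of its members with bit $1$. By induction along the orientation, the bits on $\mathcal E(A)$ determine which members of $\mathcal E(A)$ win. They therefore determine $f_v$ for all $v\in A$. We claim that, with $h=m^3R$,
\begin{equation}\label{eq:size}
\Pr\bigl[\,|\mathcal E(A)|>h\,\bigr]\le e^{-R}\qquad\text{whenever }|A|\le R.
\end{equation}
Let $\gamma=g/m^j$, so that $1\le\gamma<m$ on $Q$. Explore $\mathcal E(A)$ from $A'$, revealing one bit at a time. Let $Y=\sum\gamma(u)X_u$ and $\mu=\sum\gamma(u)/\kappa(u)$, where both sums are over the revealed vertices. Since $e^z-1\le\frac32z$ for $0\le z\le\frac12$, the quantity $\exp\bigl((Y-\frac32\mu)/(2m)\bigr)$ is a supermartingale that starts at $1$.

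Each revealed vertex is in $A'$ or is a parent of a revealed vertex with bit $1$. So \eqref{eq:g} gives $\mu\le m|A'|+Y/2$, and hence $Y-\frac32\mu\ge\frac14Y-\frac32m|A'|$. By Markov's inequality, the exploration ends with $Y<6m|A'|+8mR$, except with probability $e^{-R}$. As $|A'|\le mR/8$ and $m\ge32$, we then have $Y\le m^2R$ and $|\mathcal E(A)|\le|A'|+dY\le h$. This proves \eqref{eq:size}.

\emph{Processing a layer.} Given values of the bits, call $v\in Q$ \emph{resolved} if $|\mathcal E(\{v\})|\le h$. An unresolved vertex fails. A resolved vertex takes the color if it wins, decreases its counter if it is free with bit $0$, and is blocked otherwise.

These outcomes are as stated in the lemma. If $v$ is resolved and not free, some parent $u\in Q$ wins. Then $\mathcal E(\{u\})\subseteq\mathcal E(\{v\})$, so $u$ is resolved and takes the color. If $v$ takes the color, then no parent held it before, and no parent in $Q$ wins. A parent in a higher layer is in layer $j+1$ and competes for the other color of the stage.

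It remains to choose the bits. Let $S(v)$ be the sum of $\pi(P)$ over the $R$-vertex paths starting at $v$ in the current state, with $S(v)=0$ if $v$ is colored. Consider the potential
\[
\Psi=\sum_{v\in W}\omega(v)\Bigl(\frac{S(v)}{\beta\lambda^R}+2^R\cdot\mathbf 1[v\text{ has been found unresolved}]\Bigr).
\]
Initially $\Psi\le\omega(W)$. Let $F_A=\prod_{v\in A}f_v$ if $|\mathcal E(A)|\le h$, and $F_A=2^R$ otherwise. In the first case all vertices of $A$ are resolved. So processing the layer multiplies the contribution of an $R$-vertex path $P$ by at most $F_{P\cap Q}$. By \eqref{eq:mart} and \eqref{eq:size}, $\E F_{P\cap Q}\le1+(2/e)^R\le2$.

Replace each $\pi(P)$ in $\Psi$ by $\pi(P)F_{P\cap Q}$, and include the indicators of the unresolved vertices of $Q$. The result $F$ is an upper bound on the new potential, and $\E F\le2\Psi+\omega(W)$. Each $F_A$ and each indicator is computed by a decision tree of depth at most $h$: run the exploration, and stop if it asks for more than $h$ bits. Thus $F$ is a sum of terms, and the terms contributed by $v$ involve only vertices within distance $R+h$ of $v$.

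We choose the bits by Lemma~\ref{lem:round}. The new potential is then at most $4\Psi+2\omega(W)$. After all layers,
\[
\Psi\le6^{2+\log\beta}\,\omega(W)\le36\beta^3\,\omega(W).
\]

\emph{The final test.} All vertices that decreased their counters now check simultaneously whether
\begin{equation}\label{eq:test}
S(v)\le\frac{(\lambda\Lambda)^R}{2d^2\beta}.
\end{equation}
A vertex that passes is advanced. A vertex that does not pass restores its counter and fails. Every failed vertex $v$, of either kind, contributed at least $\omega(v)\Lambda^R/(2d^2\beta^2)$ to $\Psi$. The failed vertices therefore weigh at most $72d^2\beta^5\Lambda^{-R}\omega(W)\le\varepsilon\,\omega(W)$.

\emph{The new bound.} Restoring counters only decreases the values $\pi(P)$. Hence \eqref{eq:test} holds in the final state for every advanced vertex. In that state let $Z(v)=\sum_P(\lambda\Lambda)^{-|P|}\pi(P)$, summed over the paths starting at $v$. Let $Z$ be the maximum of $Z(v)$ over all uncolored vertices. Let $Z'$ be the maximum over the advanced vertices. Both are finite, and an empty maximum is $0$.

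Split a path just before its first advanced vertex, if it has one. The vertices before that point have their original counters, so the old bound applies to them. This gives $Z\le\beta(1+dZ')$.

Now let $v$ be advanced. The paths from $v$ with at most $R$ vertices contribute at most $(8d)^R$ to $Z(v)$. Splitting each longer path after $R$ vertices and using \eqref{eq:test}, we get
\[
Z'\le(8d)^R+\frac{dZ}{2d^2\beta}\le(8d)^R+\frac1{2d}+\frac{Z'}2 .
\]
Hence $Z'\le2(8d)^R+1/d$ and $Z\le4d\beta(8d)^R$. Finally, there are $O(R)$ layers, and each takes $(mR)^{O(1)}\log^*n$ rounds.
\end{proof}

\subsection{$O(a+k)$-Vertex-Coloring in $O(\log^{(k)}n+\log^*n+\log^3a)$ Vertex-Averaged Complexity}

\emph{Procedure Phased-Coloring} runs alongside Procedure Ranked-Decomposition. Every vertex starts with $\kappa(v)=m$ and $\sigma(v)=0$, where $\sigma(v)$ is the last stage that $v$ has used up. The initial state is $(\frac18,2)$-bounded, because $\sum_{\ell\ge1}d^{\ell-1}(8/m)^\ell\le1$. In the analysis, the state includes the vertices of all ranks.

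There are $K$ phases. Phase $i$ begins when phase $i-1$ has ended and the vertices of rank at most $i$ know their parents. Let $U_i$ be the set of vertices of rank at most $i$ that are uncolored at that time. By Theorem~\ref{thm:dec}, a path starting in $U_i$ stays in $U_i$.

For $u\in U_i$, let $\omega(u)$ be the number of vertices of $U_i$ that reach $u$ by a path of at most $q$ edges. Then $\omega(U_i)\le(d+1)^q|V|$. Put $\varepsilon_i=2^{-t_i}/(q(d+1)^q)$. At the start of the phase no vertex is suspended. For $c=1,\dots,q$ we do the following.
\begin{enumerate}
\item Let $W'$ be the set of uncolored, unsuspended vertices $v\in U_i$ with $\sigma(v)=c-1$. Let $W$ consist of the vertices of $W'$ that have no suspended parent.
\item Run Procedure Stage (Lemma~\ref{lem:stage}) with $c$, $W$, $\omega$ and $\varepsilon_i$.
\item Suspend the failed vertices and the vertices of $W'\setminus W$ for the rest of the phase. Set $\sigma(v)=c$ for all $v\in W'$.
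\end{enumerate}
A vertex announces its color when it takes it, and halts at the end of that phase.

Procedure Stage is called $Kq$ times, so $\lambda$ never exceeds $\Lambda^{Kq}/8=1/4$. The successive values of $\lambda$, $\beta$ and $R$ depend only on $a$, $n$ and $K$. Thus all vertices know the schedule in advance.

\begin{lemma}\label{lem:correct}
Procedure Phased-Coloring properly colors $G$ with $16q=O(a+K)$ colors. At the end of phase $i$, at most $2^{-t_i}|V|$ vertices of rank at most $i$ are uncolored.
\end{lemma}

\begin{proof}
By induction on $c$, after iteration $c$ every uncolored, unsuspended vertex of $U_i$ has $\sigma\ge c$.

Suppose that $v$ takes a color in iteration $c$, and let $u$ be a parent of $v$. By Lemma~\ref{lem:stage}, $u$ does not hold this color at the end of the iteration. If $u$ is still uncolored, then it lies in $U_i$ and was not suspended when the iteration began. So $\sigma(u)\ge c$ afterwards, and $u$ can only take colors of later stages. The coloring is therefore proper.

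Whenever $\sigma(v)$ increases and $v$ stays uncolored, $v$ is blocked, advanced or suspended. It is blocked in at most $d$ stages, since each parent takes one color. It is advanced at most $m-1$ times, and it is suspended at most once per phase. Hence an uncolored vertex always has $\sigma\le d+(m-1)+K=q-1$. It follows that every vertex of $U_i$ that is uncolored at the end of phase $i$ is suspended.

A vertex suspended in iteration $c$ either failed, or has a parent that was suspended in an earlier iteration. So it reaches a vertex that failed in this phase by a path of fewer than $q$ edges. The number of suspended vertices is thus at most the total weight of the failed ones, which is at most $q\varepsilon_i\,\omega(U_i)\le2^{-t_i}|V|$. For $i=K$ this is less than $1$, by \eqref{eq:t}.
\end{proof}

\begin{lemma}\label{lem:time}
The vertex-averaged complexity of Procedure Phased-Coloring is $(q^{q^2}t_1)^{O(1)}\log^*n$.
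\end{lemma}

\begin{proof}
In a call to Procedure Stage in one of the phases $1,\dots,i$, both $R$ and the next value of $\log\beta$ are at most $q^{O(1)}(\log\beta+t_i)$. There are at most $q^2$ calls, so $R\le q^{O(q^2)}t_i$ in all of them. Hence phase $i$ ends by round $(q^{q^2}t_i)^C\log^*n$, for an absolute constant $C$. By Theorem~\ref{thm:dec} and Lemma~\ref{lem:correct}, at most $2\cdot2^{-t_i/2}|V|$ vertices are active after phase $i$. The average is therefore at most
\[
q^{Cq^2}\log^*n\cdot\Bigl(t_1^C+2\sum_{i\ge1}t_{i+1}^C2^{-t_i/2}\Bigr),
\]
and \eqref{eq:t} completes the proof.
\end{proof}

Three additional segments remove the large dependence on $q$.

\begin{theorem}\label{thm:det}
For every integer $k\ge2$ there is a deterministic algorithm that, given $n$ and $a$, properly colors every graph with at most $n$ vertices and arboricity at most $a$ using $O(a+k)$ colors, with vertex-averaged complexity $O(\log^{(k)}n+\log^*n+\log^3a)$.
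\end{theorem}

\begin{proof}
We may assume that $k\le\log^*n+1$. Take $K=k$, and let $z=a+\log^*n+\log^{(k-1)}n$. Then $q=O(z)$ and $t_1=O(z^2)$, so Lemma~\ref{lem:time} gives complexity $2^{O(z^3)}$.

Apply the deterministic part of Lemma~\ref{lem:seg} three times, at a cost of $24a$ colors. After the first application the complexity is $O(z^8)$. After the second it is $O(y^4)$, where $y=\log^*n+\log z$. After the third it is $O(\log^*n+\log^2a\log^2y)$. Finally, $\log^2a\log^2y\le\log^3a+\log^6y$, and $\log^6y=O(y)=O(\log^*n+\log a+\log^{(k)}n)$.
\end{proof}

\begin{corollary}
Given $n$ and $a$, an $O(a+\log^*n)$-coloring can be computed deterministically with vertex-averaged complexity $O(\log^*n+\log^3a)$.
\end{corollary}

\section{Randomized Algorithms}\label{sec:rand}

\subsection{Overview}

We use Theorem~\ref{thm:dec} with $K=\log^*n+1$, so that $t_1=O(\log a\log^*n)$. Each vertex takes a random color that its parents do not use. Random greedy rules of this kind are familiar; see Holroyd \cite{Hol} for a locally computable one on the line. Bernshteyn, Hou, Shinko and Weilacher \cite{BHSW} recently constructed random Borel $(2d+1)$-colorings of digraphs of out-degree $d$. What we need here is that a vertex \emph{knows} its final color early, although this color is defined by a recursion along arbitrarily long paths.

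\subsection{Procedure Random-Free-Color}

Every vertex $v$ draws an independent uniform number $X_v\in\{1,\dots,2d\}$. Its color $\varphi(v)$ is the $X_v$-th smallest positive integer that is not the color of a parent. Since the orientation is acyclic, this defines a proper coloring of each class with $p=3d$ colors.

We say that $v$ has \emph{settled} $c$ if it has announced either $\varphi(v)$ or a bound implying $\varphi(v)>c$. All vertices have settled $0$ at the outset. Once $v$ knows its parents, it proceeds as follows in every round. It finds the largest $c\le p$ that all its parents have settled. It then knows which of the colors $1,\dots,c$ they use. If $\varphi(v)\le c$, it announces $\varphi(v)$ and halts. Otherwise it announces $\varphi(v)>c$, and it may be able to say more.

Call $v$ a \emph{candidate} for a color $c'$ if exactly $X_v-1$ of the colors $1,\dots,c'-1$ are unused by its parents. Only a candidate for $c'$ can have color $c'$. In the situation above, $v$ knows whether it is a candidate for $c+1$. If it is not, it announces $\varphi(v)>c+1$.

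\begin{lemma}\label{lem:rand}
Procedure Random-Free-Color, run alongside Procedure Ranked-Decomposition, properly colors $G$ with $168a$ colors. Its expected vertex-averaged complexity is $O((a+\log^*n)\log a)$.
\end{lemma}

\begin{proof}
There are eight classes, each with $3d=21a$ colors. Fix a vertex $v$ of rank $i$. All vertices reachable from $v$ have rank at most $i$, so they have all started by some round $O(t_i)$. We count rounds from that point.

Let $u$ be reachable from $v$, and suppose that $u$ has not settled $c$ after $\ell\ge1$ rounds. Then some parent of $u$ has not settled $c'$ after $\ell-1$ rounds, where $c'=c$ if $u$ is a candidate for $c$, and $c'=c-1$ otherwise.

If $v$ has not halted after $\ell$ rounds, it has not settled $p$. Repeating the previous observation gives a directed path $v=v_0,v_1,\dots,v_\ell$ and colors $p=c_0\ge c_1\ge\dots\ge c_\ell\ge1$ with the following property. For each $j<\ell$, either $c_{j+1}=c_j-1$, or $c_{j+1}=c_j$ and $v_j$ is a candidate for $c_j$. The first alternative occurs fewer than $p$ times. There are at most $d^\ell$ such paths and at most $(\ell+1)^p$ such color sequences.

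Fix a path and a sequence, and reveal the numbers $X_u$ with parents before children. When $X_{v_j}$ is revealed, the colors of the parents of $v_j$ are already determined. So at most one of its $2d$ values makes $v_j$ a candidate for $c_j$. The vertices of the path are distinct, and at least $\ell-p$ of them must be candidates. Hence
\[
\Pr[v\text{ has not halted after $\ell$ rounds}]\le d^\ell(\ell+1)^p(2d)^{p-\ell}=2^{-\ell}\bigl(2d(\ell+1)\bigr)^p .
\]
This is at most $2^{-\ell/2}$ once $\ell$ exceeds a sufficiently large constant times $a\log a$. The expected halting round of $v$ is therefore $O(t_i+a\log a)$. By Theorem~\ref{thm:dec} and \eqref{eq:t}, the average of $t_{r(v)}$ over all vertices is at most $t_1+\sum_it_{i+1}2^{-t_i/2}=O(t_1)$.
\end{proof}

\subsection{$O(ka)$-Vertex-Coloring in $O(\log^{(k)}(a+\log^*n))$ Expected Vertex-Averaged Complexity}

\begin{theorem}\label{thm:rand}
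For every integer $k\ge1$ there is a randomized algorithm that, given $n$ and $a$, properly colors every graph with at most $n$ vertices and arboricity at most $a$ using at most $(176+8k)a$ colors. Its expected vertex-averaged complexity is $O(\log^{(k)}(a+\log^*n))$, with a constant independent of $k$.
\end{theorem}

\begin{proof}
Let $z=a+\log^*n$ and $T_j=C'(\log^{(j)}z)^2$, for a large absolute constant $C'$. Lemma~\ref{lem:rand} gives complexity at most $T_0$ with $168a$ colors. Suppose that an algorithm has complexity at most $T_j$. With $8a$ more colors, Lemma~\ref{lem:seg} gives complexity at most
\[
C\log^2T_j\le C(\log C'+2)^2(\log^{(j+1)}z)^2\le T_{j+1},
\]
where $C$ is absolute and $C'$ is large enough. After $k+1$ applications the complexity is at most $T_{k+1}=O(\log^{(k)}z)$.
\end{proof}

Taking $k=\log^*(a+\log^*n)$, and then taking $a$ and $k$ constant, gives two corollaries.

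\begin{corollary}
Given $n$ and $a$, an $O(a\log^*(a+\log^*n))$-coloring can be computed with expected vertex-averaged complexity $O(1)$.
\end{corollary}

\begin{corollary}\label{cor:const}
Fix $k\ge1$ and a family of graphs of bounded arboricity, such as forests, planar graphs, or graphs excluding a fixed minor. Given $n$, the graphs of the family can be colored with $O(1)$ colors with expected vertex-averaged complexity $O(\log^{(k)}\log^*n)$.
\end{corollary}

\section{Discussion}

Corollary~\ref{cor:const} can be compared with two lower bounds. Coloring graphs of bounded arboricity with $O(1)$ colors takes $\Omega(\log n)$ rounds in the worst case \cite{Linial,BE}, and $\Omega(\log^*n)$ rounds on average for deterministic algorithms \cite{Feu}. With randomness, the expected average is below both. In particular, no bound of the form $\Omega(\log^{(k)}n)$, with $k$ constant, holds for randomized algorithms with $184a$ colors.

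The results have several limitations. The randomized bounds hold in expectation. Many vertices may depend on the random choice of one common parent, and we do not prove concentration. The constants in the palette sizes are far from $2$. The deterministic algorithm uses large messages and heavy local computation. Its additive $\log^*n$ colors come from the suspensions, of which a vertex may suffer one in each phase.

\section{Conclusion and Future Research Directions}

The separate palettes of the segmentation scheme are not needed for a small vertex-averaged complexity. A constant number of palettes suffices to orient the graph so that fast vertices do not wait for slow ones.

We leave three questions open. Is there a randomized $O(a)$-coloring with vertex-averaged complexity $O(1)$? Is there a deterministic $O(a)$-coloring with complexity $O(\log^*n+\mathrm{polylog}\,a)$ throughout the range $a=o(\log^*n)$? Finally, can the $(2+\epsilon)a$ colors that are attainable in the worst-case setting \cite{BE,GK} be obtained with a comparable vertex-averaged complexity?

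\end{document}
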